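# Mean-Field Generalisation Bounds for Learning Controls without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback controls given by mean-field neural networks and fitted to $n$ observed paths by entropy-regularised backward induction. Baros, Cohen and Reisinger state a generalisation bound of order $n^{-1}$ for this method over $T$ periods, assuming pathwise convex $Q$-functions and $4T+14$ moments of the environment. We prove this rate for the same method without convexity, requiring only that the population problem has a unique, non-degenerate solution. For bounded activations, two moments suffice at every horizon. For unbounded activations, six suffice under a sufficiently confining prior. For time-discretised control-affine systems with bounded networks, we obtain a bound that is uniform in the number of time steps at every regularisation strength, and we determine the sharp exponential order of its constant. Explicit examples show that the earlier bound needs correction, both in its dependence on the regularisation strength and in its number of moments.

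## 1 Introduction

### 1.1 Motivation

A small investor does not move prices, and a navigator does not change the wind. In such problems any policy can be replayed against recorded paths of the environment, so controls can be learned without a model of that environment. The difficulty is that a flexible policy can recognise a training path and exploit its future. Its in-sample cost then says little about its cost on new data.

Entropy regularisation limits this effect, but the available guarantee of order $n^{-1}$ assumes that the cost-to-go is convex along every path, whatever the later feedbacks are. This fails even in linear-quadratic problems. Suppose that $T=2$, that $X_1=x_0+u_0+Z_1$, and that the only cost is $u_1(X_1)^2$, where $u_1$ is a non-constant $\tanh$ network. The cost is then a bounded, non-constant function of $u_0\in\mathbb R$, so it is not convex.

We ask what should replace convexity, how many moments are needed, and whether the guarantee survives when the time grid is refined.

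### 1.2 Current Literature

Reppen and Soner [14] identified *overlearning* in data-driven control. Huré et al. [11] analysed neural backward induction through approximation and estimation errors, and He, Filipović and Gonon [10] recently treated random feature policies. These analyses use uniform deviations over a policy class, whose natural order is $n^{-1/2}$.

*Mean-field generalisation bounds* of order $n^{-1}$ were obtained for convex losses by Aminian, Cohen and Szpruch [1]. The closest work to ours is the extension to control by Baros, Cohen and Reisinger [3], whose formulation we adopt. Write $\kappa=2\beta^2/\sigma^2$ for their inverse regularisation strength. Their Theorem 16 states that
$$
\mathrm{gen}\le \frac{c\,\kappa}{n}\,\mathbb E\big[(1+|Z|)^{4T+14}\big] \tag{1}
$$
under pathwise convexity, for a prior potential growing faster than $|\theta|^p$ with $p\ge8$.

Among *non-convex problems*, Jabir, Šiška and Szpruch [12] bound the statistical error of jointly trained mean-field neural ODEs under strong regularisation. For such models, Daudin and Delarue [7] show that a unique non-degenerate minimiser exists generically. We use a stagewise analogue of their condition. Conditions of this type are classical in stochastic programming [15], and [2, 13] give recent limit theorems for sample average approximations in control.

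We use the *resampling argument* of Bousquet and Elisseeff [6] and the composition of relative-entropy stability from adaptive data analysis [4, 9]. One of our lower bounds resembles the geometric error amplification found in offline reinforcement learning by Wang, Foster and Kakade [17].

### 1.3 Main Contributions

- **No convexity.** Theorem 7 gives $|\mathrm{gen}|\le c/n$ for the estimator of [3] whenever the population problem has a unique, non-degenerate solution. Pathwise convexity implies this condition, and the rate can fail if either part of it fails (Proposition 14).
- **Fewer moments.** For bounded activations, the same theorem needs $p\ge4$ and two moments, for every $T$. Two moments are already needed for a quadratic cost to be integrable. For activations of linear growth, including ReLU, it needs $\max\{6,2(1+4/p)^T\}$ moments. This equals six for the potential $|\theta|^2+\epsilon e^{|\theta|}$ recommended in [3].
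- **Uniformity in the number of steps.** For control-affine systems with bounded networks and Lipschitz costs, Theorem 10 gives a bound independent of $T$ and of the law of the environment. Its hypotheses can be checked from the coefficients, and the costs may be non-convex in the state. The exponent in the bound is sharp (Proposition 12).
- **Corrections to (1).** Under the hypotheses of [3], the coefficient of $n^{-1}$ can grow like $\kappa^T$ (Proposition 12), which matches our explicit bound in Theorem 9. For unbounded activations and fixed $p$, exponentially many moments in $T$ can be necessary (Proposition 13). Thus (1) does not hold as stated. A finite-width variant of the method recovers linear dependence on $\kappa$ (Theorem 11).

Section 2 sets out the problem and Section 3 constructs minimisers. Section 4 proves a local stability estimate, and Section 5 contains the generalisation bounds. Section 6 treats finite width and Section 7 gives the examples. Auxiliary estimates are in Appendix A. As in [3, Theorem 16], we bound the gap between out-of-sample and in-sample cost. We do not address optimality of the learned control.

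## 2 Problem Formulation

### 2.1 Controls and Costs

We write $\langle z\rangle=1+|z|$ and $\nu f=\int f\,d\nu$. The environment is a path $Z=(Z_1,\dots,Z_T)$ with law $\nu_{\rm pop}$, and $\nu_n$ is the empirical measure of $n$ independent copies. No Markov property is assumed. The state in $\mathbb R^d$ starts at $x_0$ and follows $X_{t+1}=h_t(X_t,u_t(X_t),Z_{t+1})$. The running costs are $c_t$ and the terminal cost is $\Phi$.

Let $\Theta$ be a closed subset of a Euclidean space, and let $\phi(\theta,x)$ take values in a closed convex set $\mathcal U$ of actions. The standard example is the neuron $\phi(\theta,x)=\theta^0\varsigma(\theta^1\cdot x+\theta^2)$ with activation $\varsigma$. For a signed measure $\eta$ on $\Theta$, put
$$
u_\eta(x)=\int\phi(\theta,x)\,\eta(d\theta),\qquad W(\theta)=1+|\theta|^2,\qquad \|\eta\|=\int W\,d|\eta| .
$$
A policy is a vector $\mathbf m=(m_t)_{t=0}^{T-1}$ of probability measures. Its pathwise cost-to-go is defined by $V_T=\Phi$ and
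$$
V_t(x,\mathbf m,z)=c_t(x,u_{m_t}(x))+V_{t+1}\big(h_t(x,u_{m_t}(x),z_{t+1}),\mathbf m,z\big).
$$
The total loss is $\ell(\mathbf m,z)=V_0(x_0,\mathbf m,z)$.

### 2.2 Backward Induction and Entropy Regularisation

A fixed reference control generates states $X_t^{\rm ref}=X_t^{\rm ref}(z)$, with $X_0^{\rm ref}=x_0$. Define
$$
Q_t(u,\mathbf m,z)=c_t(X_t^{\rm ref},u)+V_{t+1}\big(h_t(X_t^{\rm ref},u,z_{t+1}),\mathbf m,z\big),\qquad
\ell_t(\mathbf m,z)=Q_t\big(u_{m_t}(X_t^{\rm ref}),\mathbf m,z\big).
$$
The function $Q_t$ involves only the later measures $m_{>t}$, and $\ell_0=\ell$.

Fix a prior $\gamma$ on $\Theta$ and $\kappa>0$. Following [3], we call $\mathbf m$ a *Gibbs vector* for $\nu$ if, for $t=T-1,\dots,0$, the measure $m_t$ minimises
$$
m\longmapsto \nu\,\ell_t(m,m_{>t},\cdot)+\kappa^{-1}\mathrm{KL}(m\|\gamma) \tag{2}
$$
among measures of finite entropy. There may be several Gibbs vectors. Throughout, $\mathfrak m(\nu_n)$ is any choice that is a measurable function of $\nu_n$, and
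$$
\mathrm{gen}=\mathbb E\big[(\nu_{\rm pop}-\nu_n)\,\ell(\mathfrak m(\nu_n),\cdot)\big].
$$

For a vector-valued function $v$ of the state, set
$$
D_t(\mathbf m,z)[v]=\nabla_uQ_t\cdot v(X_t^{\rm ref}),\qquad
H_t(\mathbf m,z)[v]=v(X_t^{\rm ref})^\top\nabla_u^2Q_t\;v(X_t^{\rm ref}),
$$
with the derivatives evaluated at $u=u_{m_t}(X_t^{\rm ref})$. For $v=u_\eta$, these are the first and second derivatives of $\ell_t$ as $m_t$ moves in the direction $\eta$. We omit $z$ when it is integrated out.

**Assumption 1.** There are $C<\infty$, $p\ge4$ and $\iota\in\{0,1\}$ such that, for $x\in\mathbb R^d$ and $u\in\mathcal U$:

1. Each $h_t$ is measurable and is $C^2$ in $(x,u)$, with first and second derivatives bounded by $C$. Moreover $|h_t(x,u,z)|\le C(\langle z\rangle+|x|+|u|)$ and $|X_t^{\rm ref}(z)|\le C\langle z\rangle$.
2. The costs $c_t$ and $\Phi$ are $C^2$, with second derivatives bounded by $C$. If $\iota=1$, then also $\ell_t\ge0$.
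3. The functions $\phi$, $\nabla_x\phi$ and $\nabla_x^2\phi$ are jointly continuous, with $|\phi|\le C\langle x\rangle^\iota W$, $|\nabla_x\phi|\le CW$ and $|\nabla_x^2\phi|\le CW^2$.
4. $\int e^{\lambda|\theta|^p}\gamma(d\theta)<\infty$ for every $\lambda>0$.

**Definition 2.** The law $\nu_{\rm pop}$ is *regular* if it has a unique Gibbs vector $\mathbf m^*$ and there is $\alpha\in(0,1]$ such that
$$
\nu_{\rm pop}H_t(\mathbf m^*)[u_{fm_t^*}]\ge-\frac{1-\alpha}{\kappa}\,m_t^*(f^2) \tag{3}
$$
for every $t$ and every $f\in L^2(m_t^*)$ with $m_t^*(f)=0$.

**Remark 3.** We compare these conditions with [3, Assumption 9].

- With $\iota=1$, Assumption 1 consists of the nonnegativity and growth conditions imposed there, together with bounds on $\nabla_x\phi$ and on second derivatives. The latter are not listed in that assumption but are used in [3, Appendix B].
- Standard neurons satisfy item 3 if $\varsigma$ is $C^2$ with $\varsigma'$ and $\varsigma''$ bounded. If $\varsigma$ is also bounded, we may take $\iota=0$, even though the weights are unbounded. Remark A.4 covers ReLU.
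- With $\alpha=0$, inequality (3) is the second-order condition that every minimiser satisfies. Regularity therefore excludes only ties and degenerate minima.
- Suppose that the averaged costs $m\mapsto\nu_{\rm pop}\ell_t(m,m^*_{>t},\cdot)$ are convex along one population Gibbs vector. Strict convexity of the entropy then gives uniqueness. Also (3) holds with $\alpha=1$, first for bounded $f$ and then by density. In particular, the convexity assumed in [3] implies regularity.

Until Section 5.1, $C$ may change from line to line and may depend on $T$, $\kappa$ and the data in Assumption 1.

## 3 Existence and Moments of Minimisers

Put $\bar\ell_t(\mathbf m,z)=\ell_t(\mathbf m,z)-\ell_t((\gamma,\dots,\gamma),z)$, and define
$$
M(\nu)=\nu\langle z\rangle^{1+\iota},\qquad G(z)=\langle z\rangle^{1+2\iota},\qquad
A=\begin{cases}2,&\iota=0,\\ \max\{2,(1+4/p)^T\},&\iota=1.\end{cases}
$$

**Theorem 4.** *Let Assumption 1 hold, let $\nu$ have a finite second moment, and write $M=M(\nu)$. Then $\nu$ has a Gibbs vector. Every Gibbs vector $\mathbf m$ satisfies*
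$$
\mathrm{KL}(m_t\|\gamma)\le CM^A,\qquad |\bar\ell_0(\mathbf m,z)|\le C\big(\langle z\rangle^{1+\iota}+M\big)M^{A-1}, \tag{4}
$$
*with $C$ independent of $\nu$, and*
$$
m_t(d\theta)\propto e^{-\kappa S_t(\theta)}\gamma(d\theta),\qquad S_t(\theta)=\nu D_t(\mathbf m)[\phi(\theta,\cdot)]. \tag{5}
$$

*Proof.* We argue backwards in $t$. Given the later measures, let $m_t$ be any measure that does at least as well as $\gamma$ in (2). Write $e_s=m_s(W)\ge1$.

Suppose first that $\iota=1$. All states and actions from time $t$ onwards are bounded by $C\langle z\rangle\prod_{s\ge t}e_s$. Hence
$$
0\le\ell_t(\mathbf m,z)\le C\langle z\rangle^2\prod_{s\ge t}e_s^2 .
$$
Let $\Pi_t=M\prod_{s\ge t}e_s^2$, so that $\Pi_T=M$. Comparison with $\gamma$ gives $\mathrm{KL}(m_t\|\gamma)\le C\Pi_{t+1}$. Lemma A.1 then gives $e_t^2\le C\Pi_{t+1}^{4/p}$, that is, $\Pi_t\le C\Pi_{t+1}^{1+4/p}$. Thus $\Pi_t\le CM^A$ for all $t$, and (4) follows.

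Suppose next that $\iota=0$, and let $E_t=\sum_{s\ge t}e_s$. Compare the trajectories from $X_t^{\rm ref}$ under $\mathbf m$ and under $(\gamma,\dots,\gamma)$. Their actions differ by at most $CE_t$. So do their states, because each $h_s$ is Lipschitz. The second trajectory is bounded by $C\langle z\rangle$, and therefore
$$
|\bar\ell_t(\mathbf m,z)|\le C(\langle z\rangle+E_t)E_t .
$$
Comparison with $\gamma$ gives $\mathrm{KL}(m_t\|\gamma)\le C(M^2+E_{t+1}^2+e_t^2)$. By Lemma A.1, $e_t^2\le\varepsilon\,\mathrm{KL}(m_t\|\gamma)+C_\varepsilon$ for every $\varepsilon>0$. Taking $\varepsilon$ small, we obtain
$$
\mathrm{KL}(m_t\|\gamma)+e_t^2\le C(M^2+E_{t+1}^2).
$$
Thus $E_t\le CM$ for all $t$, and (4) follows again.

In both cases the minimisation can be restricted to an entropy ball $\mathcal K_R=\{m:\mathrm{KL}(m\|\gamma)\le R\}$. This set is weakly compact and the entropy is lower semicontinuous. The risk is continuous on it by Lemma A.3 and dominated convergence. A minimiser therefore exists.

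Finally, move from a minimiser $m_t$ along the segment towards any $m$ of finite entropy. Differentiating the risk and using convexity of the entropy gives
$$
(m-m_t)S_t+\kappa^{-1}\big(\mathrm{KL}(m\|\gamma)-\mathrm{KL}(m_t\|\gamma)\big)\ge0 .
$$
By Lemma A.3, $S_t$ is continuous and bounded by a multiple of $W$. The Gibbs variational principle now yields (5). ∎

## 4 Generalisation Error as Local Stability

Let $Z^{(0)},\dots,Z^{(n)}$ be independent with law $\nu_{\rm pop}$, and let $\nu^{(j)}$ be their empirical measure with $Z^{(j)}$ omitted. Exchangeability gives the following identity of [6].

**Lemma 5.** *Whenever both terms are integrable,*
$$
\mathrm{gen}=\mathbb E\big[\ell(\mathfrak m(\nu^{(0)}),Z^{(0)})-\ell(\mathfrak m(\nu^{(1)}),Z^{(0)})\big].
$$

Without convexity, $\mathfrak m$ can be discontinuous, so we compare minimisers directly instead of differentiating them. Let $\mathbf m$ and $\mathbf m'$ be Gibbs vectors for $\nu$ and $\nu'$, and put
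$$
\eta_t=m_t-m_t',\qquad J_t=\mathrm{KL}(m_t\|m_t')+\mathrm{KL}(m_t'\|m_t).
$$
Integrating $\log(dm_t/dm_t')$ against $\eta_t$ and using (5) gives $J_t/\kappa=\nu'D_t(\mathbf m')[u_{\eta_t}]-\nu D_t(\mathbf m)[u_{\eta_t}]$. With $\mathbf m^\lambda=(m_t'+\lambda\eta_t,m_{>t})$, this becomes
$$
\frac{J_t}{\kappa}+\int_0^1\nu H_t(\mathbf m^\lambda)[u_{\eta_t}]\,d\lambda
=(\nu'-\nu)D_t(\mathbf m')[u_{\eta_t}]+\nu\big(D_t(\mathbf m')-D_t(\mathbf m^0)\big)[u_{\eta_t}]. \tag{6}
$$
The first term on the right is the direct effect of changing the data. The second is the effect transmitted through the later controls.

Suppose that $\nu_{\rm pop}G^2<\infty$. By (4), we can fix $R$ so that $\mathcal K_R^T$ contains every Gibbs vector of every $\nu$ with $\nu G\le\nu_{\rm pop}G+1$. Let $\mathcal V$ be the compact set of functions in Lemma A.3, and define
$$
\mathcal F=\{G\}\cup\big\{\bar\ell_t(\mathbf m,\cdot),\ H_t(\mathbf m,\cdot)[v]:\ t<T,\ \mathbf m\in\mathcal K_R^T,\ v\in\mathcal V\big\},\qquad
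\delta(\nu)=\sup_{f\in\mathcal F}|\nu f-\nu_{\rm pop}f| .
$$
From now until Section 5.1, constants may also depend on $\nu_{\rm pop}$.

**Theorem 6.** *Let Assumption 1 hold, and let $\nu_{\rm pop}$ be regular with $\nu_{\rm pop}G^2<\infty$. There is $\varepsilon\in(0,1]$ with the following property. If $\nu,\nu'$ are finitely supported and $\delta(\nu),\delta(\nu')\le\varepsilon$, then any Gibbs vectors $\mathbf m,\mathbf m'$ for them satisfy*
$$
\sum_{t<T}\|m_t-m_t'\|\le C\int G\,d|\nu-\nu'| .
$$

*Proof.* **Step 1: localisation.** Let $\delta(\nu^i)\to0$, and let $\mathbf m^i$ be Gibbs vectors for $\nu^i$. We show by backward induction that
$$
\int W^2\,d|m_t^i-m_t^*|\to0 . \tag{7}
$$
Assume this at all later times. By optimality,
$$
\nu^i\bar\ell_t(m_t^i,m_{>t}^i)+\kappa^{-1}\mathrm{KL}(m_t^i\|\gamma)\le
\nu^i\bar\ell_t(m_t^*,m_{>t}^i)+\kappa^{-1}\mathrm{KL}(m_t^*\|\gamma).
$$
Replacing $\nu^i$ by $\nu_{\rm pop}$ changes each side by at most $\delta(\nu^i)$. The map $\mathbf m\mapsto\nu_{\rm pop}\bar\ell_t(\mathbf m)$ is continuous on $\mathcal K_R^T$, and the entropy is lower semicontinuous. Hence every weak limit point of $(m_t^i)$ minimises the population objective, and so equals $m_t^*$. The same inequality then shows that $\mathrm{KL}(m_t^i\|\gamma)\to\mathrm{KL}(m_t^*\|\gamma)$.

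Let $S_t^*$ be the function in (5) for $\mathbf m^*$. By Lemma A.1,
$$
\mathrm{KL}(m_t^i\|m_t^*)=\mathrm{KL}(m_t^i\|\gamma)-\mathrm{KL}(m_t^*\|\gamma)+\kappa\,(m_t^i-m_t^*)S_t^*\to0 .
$$
Pinsker's inequality and the uniform integrability of $W^2$ give (7).

**Step 2: curvature.** Write $o(1)$ for a quantity that tends to zero with $\varepsilon$, uniformly over $\nu,\nu',\mathbf m,\mathbf m'$ as in the statement and over $\lambda\in[0,1]$. Lemma A.2 gives $\|\eta_t\|^2\le CJ_t$.

The map $(\mathbf m,v)\mapsto\nu_{\rm pop}H_t(\mathbf m)[v]$ is uniformly continuous on the compact set $\mathcal K_R^T\times\mathcal V$. Since $u_{\eta_t}\in\|\eta_t\|\mathcal V$ and $H_t$ is quadratic in $v$, Step 1 and the definition of $\delta$ imply
$$
\nu H_t(\mathbf m^\lambda)[u_{\eta_t}]\ge\nu_{\rm pop}H_t(\mathbf m^*)[u_{\eta_t}]-o(1)J_t . \tag{8}
$$

To apply (3), we approximate $\eta_t$ by a measure whose density has $L^2(m_t^*)$ norm at most $\sqrt{J_t}$. Identify measures with their densities with respect to $\gamma$, which are positive by (5). Set
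$$
\bar m=\tfrac12(m_t+m_t'),\qquad f=\frac{m_t-m_t'}{\sqrt{\bar m\,m_t^*}} .
$$
Lemma A.2 gives $m_t^*(f^2)\le J_t$. By Cauchy–Schwarz, the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ and (7),
$$
\|fm_t^*-\eta_t\|=\int W\frac{|m_t-m_t'|}{\sqrt{\bar m}}\,\big|\sqrt{m_t^*}-\sqrt{\bar m}\big|\,d\gamma
\le\sqrt{J_t}\Big(\int W^2|m_t^*-\bar m|\,d\gamma\Big)^{1/2}=o(1)\sqrt{J_t}.
$$
As $\eta_t$ has total mass zero, this also gives $m_t^*(f)=o(1)\sqrt{J_t}$. Thus $f_0=f-m_t^*(f)$ satisfies
$$
m_t^*(f_0^2)\le J_t,\qquad \|f_0m_t^*-\eta_t\|=o(1)\sqrt{J_t}.
$$

The quadratic form $\eta\mapsto\nu_{\rm pop}H_t(\mathbf m^*)[u_\eta]$ is bounded with respect to $\|\cdot\|$. Its values at $\eta_t$ and at $f_0m_t^*$ therefore differ by $o(1)J_t$. Combining this with (3) and (8), we find for small enough $\varepsilon$ that
$$
\nu H_t(\mathbf m^\lambda)[u_{\eta_t}]\ge-(1-\alpha/2)J_t/\kappa .
$$

**Step 3: propagation.** Insert this bound into (6), and estimate the right-hand side by Lemma A.3:
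$$
\frac{\alpha J_t}{2\kappa}\le C\|\eta_t\|\Big(\int G\,d|\nu-\nu'|+\sum_{s>t}\|\eta_s\|\Big).
$$
Since $\|\eta_t\|^2\le CJ_t$, the norm $\|\eta_t\|$ is at most $C$ times the bracket. Backward induction completes the proof. ∎

## 5 Bounding the Generalisation Error

**Theorem 7.** *Let Assumption 1 hold and let $\kappa>0$. Suppose that $\nu_{\rm pop}$ is regular and that $\mathbb E|Z|^q<\infty$, where*
$$
q=\begin{cases}2,&\iota=0,\\ \max\{6,\,2(1+4/p)^T\},&\iota=1.\end{cases}
$$
*In particular, $q\le6$ whenever $p\ge4T$. Then there is $c<\infty$ such that, for every $n\ge1$ and every measurable choice of Gibbs vector,*
$$
|\mathrm{gen}|\le\frac cn .
$$
*If each $\ell_t$ is convex in $m_t$, then regularity is automatic, and $c$ depends on $\nu_{\rm pop}$ only through a bound on $\mathbb E|Z|^q$.*

*Proof.* The choice of $q$ ensures that $\mathbb E\,G(Z)^2<\infty$ and $\mathbb E\langle Z\rangle^{(1+\iota)A}<\infty$. Take $\varepsilon$ from Theorem 6 and define
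$$
\mathcal G=\{\delta(\nu^{(j)})\le\varepsilon\text{ for all }j=0,\dots,n\}.
$$
This event is invariant under permutations of the $n+1$ paths. Let $\hat\nu$ be the empirical measure of all of them.

We first show that $\mathbb P(\mathcal G^c)\le C/n$. By Lemma A.3, the class $\mathcal F$ is continuously indexed by a compact metric space and has envelope $CG$. It is therefore covered by finitely many brackets $[f^-,f^+]$ with $|f^\pm|\le CG$ and $\nu_{\rm pop}(f^+-f^-)\le\varepsilon/4$. To obtain them, take infima and suprema over small balls of indices, and use dominated convergence and a finite subcover, as in [16, Example 19.8].

Chebyshev's inequality for the finitely many endpoints gives $\mathbb P(\delta(\hat\nu)>\varepsilon/2)\le C/n$. Moreover,
$$
\delta(\nu^{(j)})\le\delta(\hat\nu)+\frac Cn\max_iG(Z^{(i)}).
$$
The last term exceeds $\varepsilon/2$ with probability at most $C(n+1)n^{-2}\,\mathbb E\,G(Z)^2$. Hence $\mathbb P(\mathcal G^c)\le C/n$.

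Let $\Xi$ be the difference inside the expectation in Lemma 5. On $\mathcal G$, Theorem 6 and Lemma A.3 give
$$
|\Xi|\le\frac Cn\,G(Z^{(0)})\big(G(Z^{(0)})+G(Z^{(1)})\big).
$$
Thus $\mathbb E[|\Xi|\mathbf 1_{\mathcal G}]\le C/n$.

For the complement, put $\hat M=M(\hat\nu)$, so that $M(\nu^{(j)})\le2\hat M$. The loss of $(\gamma,\dots,\gamma)$ is integrable and cancels in $\Xi$. By (4), each of the two remaining terms is bounded in absolute value by
$$
C\big(\langle Z^{(0)}\rangle^{1+\iota}+\hat M\big)\hat M^{A-1}.
$$
This is integrable, which justifies the use of Lemma 5. Since $\mathcal G$ and $\hat M$ are permutation invariant, we may replace $\langle Z^{(0)}\rangle^{1+\iota}$ by its average $\hat M$ under the expectation. Therefore
$$
\mathbb E[|\Xi|\mathbf 1_{\mathcal G^c}]\le C\,\mathbb E[\hat M^A\mathbf 1_{\mathcal G^c}]
\le C\,\mathbb P(\mathcal G^c)+C\,\mathbb E|\hat M-\mathbb E\hat M|^A\le\frac Cn .
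$$
The last step uses the Marcinkiewicz–Zygmund bound $\mathbb E|\hat M-\mathbb E\hat M|^A\le Cn^{-A/2}$ and $A\ge2$.

In the convex case, the integral in (6) is nonnegative, so Steps 1 and 2 of Theorem 6 are unnecessary. We may then take $\mathcal F=\{G\}$ and $\varepsilon=1$, and $\nu_{\rm pop}$ enters the constants only through moments of order at most $q$. ∎

### 5.1 Dependence on the Regularisation Strength

The constant in Theorem 7 depends on $\kappa$, $T$ and $\nu_{\rm pop}$, and is not explicit. For Lipschitz problems, (6) gives an explicit one. Write $|\eta|_1=|\eta|(\Theta)$.

**Assumption 8.** Assumption 1 holds, $\mathbb E|Z|^2<\infty$, and $|\phi(\theta,X_t^{\rm ref}(z))|\le1$. There are $a,b,\rho\ge0$ such that, for all $t$ and $z$, all $u\in\mathcal U$ with $|u|\le1$, and all policies with finite fourth moments,
$$
|\nabla_uQ_t|\le a,\qquad |\ell(\mathbf m,z)-\ell(\mathbf m',z)|\le a\sum_s|m_s-m_s'|_1,
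$$
$$
|\nabla_uQ_t(u,\mathbf m,z)-\nabla_uQ_t(u,\mathbf m',z)|\le b\sum_{s>t}|m_s-m_s'|_1,\qquad
\nabla_u^2Q_t\succeq\tfrac12(\rho-\kappa^{-1})I .
$$

**Theorem 9.** *Under Assumption 8, the Gibbs vector is unique and*
$$
|\mathrm{gen}|\le\frac{4a^2\kappa}{n}\sum_{i=0}^{T-1}(1+\omega)^i,\qquad \omega=\frac{2b\kappa}{\sqrt{1+\kappa\rho}} .
$$

*Proof.* Apply (6) with $\nu=\nu^{(0)}$ and $\nu'=\nu^{(1)}$. Put
$$
j_t=\sqrt{J_t},\qquad \Sigma_t=\sum_{s\ge t}j_s,\qquad y=\big(\nu|u_{\eta_t}(X_t^{\rm ref})|^2\big)^{1/2}.
$$
By Lemma A.2, $|u_{\eta_t}(X_t^{\rm ref})|\le|\eta_t|_1\le j_t$, so $y\le j_t$. Let $N^2=j_t^2/\kappa+\rho y^2$. Then (6) gives
$$
\frac{N^2}{2}\le\frac{j_t^2}{\kappa}+\frac{\rho-\kappa^{-1}}{2}\,y^2\le\frac{2a}{n}\,j_t+b\,\Sigma_{t+1}\,y .
$$
Now $j_t\le\sqrt\kappa\,N$ and $y\le N(\rho+\kappa^{-1})^{-1/2}$. It follows that
$$
j_t\le\sqrt\kappa\,N\le\frac{4a\kappa}{n}+\omega\,\Sigma_{t+1}. \tag{9}
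$$
Thus $\Sigma_t\le(1+\omega)\Sigma_{t+1}+4a\kappa/n$, with $\Sigma_T=0$. The two losses in Lemma 5 differ by at most $a\Sigma_0$, which proves the bound. When $\nu=\nu'$, the term $4a\kappa/n$ is absent, which proves uniqueness. ∎

### 5.2 Uniformity in the Number of Time Steps

Fix a physical horizon $\tau$, put $\Delta=\tau/T$, and consider
$$
h_t(x,u,z)=x+\Delta\big(f_t(x,z)+B_t(x,z)u\big)+g_t(z),\qquad c_t=\Delta L_t,\qquad \kappa=\bar\kappa/\Delta . \tag{10}
$$
This choice of $\kappa$ charges entropy at the rate $1/\bar\kappa$ per unit time. The noise terms $g_t$ need not be small or bounded.

**Theorem 10.** *In the setting (10), let Assumption 1 hold with $\mathcal U=\{|u|\le K\}$, let $\mathbb E|Z|^2<\infty$, and normalise the actions so that $|\phi(\theta,X_t^{\rm ref})|\le1$. Suppose that $K$ bounds*

- *the functions $B_t$ and $\phi$,*
- *the first two $x$-derivatives of $f_t$, $B_t$, $\phi$ and $\Phi$,*
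- *the first two derivatives of $L_t$ on $\mathbb R^d\times\mathcal U$.*

*Suppose also that $\nabla_u^2L_t\succeq\rho_0I$ for some $\rho_0\ge0$. There is $C_0$, depending only on $K$ and $\tau$, such that whenever $C_0\Delta\le\rho_0+1/\bar\kappa$,*
$$
|\mathrm{gen}|\le\frac{C_0\,\bar\kappa}{n}\exp\Big(\frac{C_0\,\bar\kappa}{\sqrt{1+\bar\kappa\rho_0}}\Big)\qquad\text{for all }n\ge1 .
$$

No convexity in the state is assumed. If $\rho_0>0$, a single step size works for every $\bar\kappa$. The theorem covers, for example, navigation by bounded smooth networks with velocity control, quadratic fuel cost, a smooth Lipschitz terminal cost and the obstacle penalty of [3, Section 7.2].

*Proof.* Here $C$ depends only on $K$ and $\tau$. The functions $f_t+B_tu_m$ and $L_t(\cdot,u_m(\cdot))$ have first and second derivatives bounded by $C$. When $m$ is replaced by $m'$, these functions and their gradients change by at most $C|m-m'|_1$.

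Differentiating the recursion for $V_t$ and taking suprema over $x$ gives
$$
|\nabla V_t|_\infty\le(1+C\Delta)|\nabla V_{t+1}|_\infty+C\Delta,
$$
$$
|\nabla^2V_t|_\infty\le(1+C\Delta)^2|\nabla^2V_{t+1}|_\infty+C\Delta\big(1+|\nabla V_{t+1}|_\infty\big).
$$
By the discrete Gronwall lemma, both derivatives are bounded by $C$. Writing $V_t'=V_t(\cdot,\mathbf m',z)$, we then obtain
$$
|V_t-V_t'|_\infty\le|V_{t+1}-V_{t+1}'|_\infty+C\Delta|m_t-m_t'|_1,
$$
$$
|\nabla V_t-\nabla V_t'|_\infty\le(1+C\Delta)|\nabla V_{t+1}-\nabla V_{t+1}'|_\infty+C\Delta|m_t-m_t'|_1 .
$$
Both differences are thus at most $C\Delta\sum_{s\ge t}|m_s-m_s'|_1$.

Since the dynamics are affine in $u$,
$$
\nabla_uQ_t=\Delta\big(\nabla_uL_t+B_t^\top\nabla V_{t+1}\big),\qquad
\nabla_u^2Q_t=\Delta\nabla_u^2L_t+\Delta^2B_t^\top\nabla^2V_{t+1}B_t\succeq(\Delta\rho_0-C\Delta^2)I .
$$
The non-convexity of the future cost therefore enters only at order $\Delta^2$. If $2C\Delta\le\rho_0+1/\bar\kappa$, Assumption 8 holds with $a=C\Delta$, $b=C\Delta^2$ and $\rho=\Delta\rho_0$. Theorem 9 gives $|\mathrm{gen}|\le4a^2\kappa Te^{\omega T}/n$, where
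$$
a^2\kappa T=C^2\tau\bar\kappa,\qquad \omega T=\frac{2C\tau\bar\kappa}{\sqrt{1+\bar\kappa\rho_0}} .
$$
This is the claimed bound. ∎

## 6 Computational Aspects

The factors $1+\omega$ arise because each stage reacts to small changes in the later measures. They disappear if each measure is replaced by a finite sample of neurons before the preceding stage is trained.

**Sampled backward induction.** Fix a width $r$. For $t=T-1,\dots,0$:

1. Minimise (2) with $\nu=\nu_n$ and the previously sampled measures $\hat m_{>t}$.
2. Draw $r$ independent neurons from the minimiser, and let $\hat m_t$ be their empirical measure.

**Theorem 11.** *Under Assumption 8, the generalisation error of $\hat{\mathbf m}$, averaged over the sampling, satisfies*
$$
|\mathrm{gen}|\le\frac{4\sqrt2\,a^2\kappa\,T^{3/2}\sqrt r}{n}.
$$

*Proof.* Run the procedure on $\nu^{(0)}$ and on $\nu^{(1)}$, and condition on the same neurons at all times after $t$. The risk at stage $t$ is bounded and weakly continuous, so minimisers exist and satisfy (5), as in Theorem 4. The last term of (6) vanishes, and the proof of (9) gives $J_t\le(4a\kappa/n)^2$.

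By the chain rule, the relative entropy between the two joint laws of all $rT$ neurons is at most $rT(4a\kappa/n)^2$. For fixed $z$, the oscillation of $\ell(\cdot,z)$ is at most $2aT$. Pinsker's inequality bounds the difference of the expected losses by $2aT\cdot(4a\kappa/n)\sqrt{rT/2}$. Now apply Lemma 5 to the loss averaged over the sampling. ∎

By Taylor's theorem, sampling at time $t$ changes the conditional expectation of $\ell_t$ by at most $\sup|\nabla_u^2Q_t|/(2r)$. Theorem 11 assumes exact samples, and we do not analyse the error of a Langevin implementation.

## 7 Examples and Lower Bounds

In each example, $Z_1=\dots=Z_{T-1}=0$ and $Z_T=\xi$ is scalar. The last transition records $\xi$ in an extra state coordinate, so that $\Phi$ may depend on it. The initial state and the reference control are zero, and $X_t^{\rm ref}=0$ for $t<T$. Every controlled state process is Markov, since it is deterministic before time $T$. We write $\bar\xi$ for the sample mean of $\xi$.

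### 7.1 Amplification across Stages

Let $\xi$ be uniform on $\{-1,1\}$, and let $\gamma\propto e^{-\theta^{10}}d\theta$ on $\mathbb R$. Put $v_\gamma=\gamma(\tanh^2)\in(0,1)$. Take $\Delta=1/T$, $\bar\kappa=\kappa\Delta$, $\rho_0\in[0,1]$ and $\epsilon=(1+\bar\kappa\rho_0)^{-1/2}$. With actions $u=(u^1,u^2)$, set
$$
x_{t+1}=x_t+\Delta u^1,\qquad \phi(\theta,x)=\tanh(\theta)\,(\epsilon,x),
$$
$$
c_t=\tfrac\Delta2\big(\rho_0(u^1)^2+(1-u^2)^2\big),\qquad \Phi=P(x)-\xi x .
$$
Here $P$ is smooth and convex, has bounded first and second derivatives, equals $2$ on $[-1,1]$, and satisfies $P(x)\ge|x|$.

The dynamics and feedbacks are affine. For $|\xi|\le1$, the costs are nonnegative and convex in $(x,u)$. Hence [3, Assumption 9] holds. Every trajectory used in training or testing has $|x_t|\le1$. After cutting off $\phi$ and $\Phi$ outside this range, the coefficients also satisfy the hypotheses of Theorem 10, with $\tau=1$ and an absolute constant $K$.

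**Proposition 12.** *In this problem,*
$$
\lim_{n\to\infty}n\,\mathrm{gen}=\epsilon\Big[\Big(1+\frac\lambda T\Big)^T-1\Big],\qquad
\lambda=\frac{\bar\kappa\epsilon v_\gamma}{1+\bar\kappa\rho_0\epsilon^2v_\gamma}\ge\frac{v_\gamma\bar\kappa}{2\sqrt{1+\bar\kappa\rho_0}} .
$$

*Proof.* Put $k_t=m_t(\tanh)$. The trajectory started from zero at time $t$ is $x_s=\Delta\epsilon\sum_{t\le l<s}k_l$. Up to terms not involving $k_t$, the empirical cost at stage $t$ is
$$
\frac\Delta2\rho_0\epsilon^2k_t^2+\frac\Delta2\sum_{t<s<T}(1-k_sx_s)^2-\bar\xi x_T .
$$
Let $\psi$ be the derivative of $y\mapsto\log\gamma(e^{y\tanh})$. It is smooth and increasing, with $\psi(0)=0$ and $\psi'(0)=v_\gamma$. Equation (5) gives
$$
k_t=\psi\Big(\bar\kappa\epsilon\Big[\bar\xi+\Delta\sum_{t<s<T}k_s(1-k_sx_s)-\rho_0\epsilon k_t\Big]\Big).
$$
The right-hand side is nonincreasing in $k_t$. By backward induction and the implicit function theorem, each $k_t$ is a smooth function of $\bar\xi$ that vanishes at zero. The derivatives at zero satisfy
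$$
k_t'=\lambda\Big(1+\Delta\sum_{s>t}k_s'\Big),\qquad\text{so that}\qquad 1+\Delta\sum_{t<T}k_t'=(1+\lambda\Delta)^T .
$$
Let $F(\bar\xi)=\epsilon\Delta\sum_tk_t$ be the terminal position under the full policy. The loss depends on $\xi$ only through $-\xi x_T$. Hence $\mathrm{gen}=\mathbb E[\bar\xi F(\bar\xi)]=F'(0)/n+O(n^{-3/2})$. ∎

As $T\to\infty$, the limit tends to $\epsilon(e^\lambda-1)$. For each fixed $\rho_0\in[0,1]$, the exponent in Theorem 10 is therefore sharp up to a constant factor as $\bar\kappa\to\infty$.

If $\rho_0=0$, the problem does not depend on $\kappa$, and the limit is $(1+\kappa v_\gamma/T^2)^T-1$. Thus the power $\kappa^T$ in Theorem 9 is attained. For $T\ge2$, inequality (1) cannot hold with $c$ independent of $\beta$, which is how it is used in [3, Section 5.1]. The discrepancy comes from the last term of (6), which is absent from the derivative formula in [3, Appendix C].

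### 7.2 Growth of the Moment Requirement

Fix $p\ge4$ and $T\ge2$, and let $\gamma\propto e^{-|\theta|^{p+1}}d\theta$ on $\mathbb R$. For the state $(y,w)$, set $c_t=0$ and
$$
y_{t+1}=y_t+u^1,\qquad w_{t+1}=u^2,\qquad \phi=(\theta,\,1+\theta w),\qquad \Phi=(2w-y+\xi)^2+(3w-\xi)^2 .
$$
This linear-quadratic problem has affine feedbacks. It satisfies both [3, Assumption 9] and Assumption 1 with $\iota=1$.

**Proposition 13.** *Let $B=p^{-1}(1+1/p)^{T-2}$. If $\xi\ge0$, $\mathbb E\xi^2<\infty$ and $\mathbb E\xi^{1+B}=\infty$, then $\mathrm{gen}=+\infty$ for every $n$ and $\kappa$.*

*Proof.* Put $k_t=\int\theta\,dm_t$ and $\pi_t=\prod_{s\ge t}k_s$. The trajectory started from zero at time $t$ ends at
$$
y^{(t)}=\sum_{s\ge t}k_s,\qquad w^{(t)}=1+\sum_{t<s<T}\pi_s .
$$
Up to a constant, the empirical cost at stage $t$ is $(d_t-k_t)^2$, where $d_t=\bar\xi+2w^{(t)}-\sum_{s>t}k_s$.

Let $\Psi(s)=\log\int e^{s\theta}d\gamma$. By (5), $k_t=\Psi'(2\kappa(d_t-k_t))$. Since $\Psi'$ is odd and increasing, $k_t$ lies between $0$ and $d_t$. In particular, all the $k_t$ stay bounded when $\bar\xi$ does.

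Restricting the integral in $\Psi$ to a unit interval at $(s/2)^{1/p}$ gives $\Psi'(s)\ge\Psi(s)/s\ge cs^{1/p}$ for large $s$, with $c>0$. Hence, for large $d_t$,
$$
k_t\ge\min\{d_t/2,\Psi'(\kappa d_t)\}\ge c\,d_t^{1/p}.
$$
If $k_s\ge1$ for all $s>t$, then $w^{(t)}$ dominates both $\sum_{s>t}k_s$ and $\pi_{t+1}$, so $d_t\ge\bar\xi+\pi_{t+1}$. For large $\bar\xi$, backward induction now shows that all $k_t\ge1$ and that
$$
\pi_{T-1}\ge c\,\bar\xi^{1/p},\qquad \pi_t\ge c\,\pi_{t+1}^{1+1/p}.
$$
Thus $w^{(0)}\ge\pi_1\ge c\,\bar\xi^B$.

The population loss minus the empirical loss equals
$$
2\big(w^{(0)}+y^{(0)}\big)(\bar\xi-\mathbb E\xi)+2\big(\mathbb E\xi^2-\nu_n\xi^2\big).
$$
The second term has mean zero. The first is bounded when $\bar\xi$ is bounded, and is at least $c\,\bar\xi^{1+B}$ when $\bar\xi$ is large. Since $\bar\xi\ge\xi^{(1)}/n$, its expectation is infinite. ∎

For $p=8$ and $T=70$ we have $B>370$, while $4T+14=294$. The left side of (1) can therefore be infinite when the right side is finite. The moment estimate in [3, Lemma 15] treats the Gibbs vector as a minimiser of the joint objective, which it need not be when the stages are trained from reference states. For fixed $p$, the exponential growth of $q$ in Theorem 7 is unavoidable, although we do not determine the optimal base.

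### 7.3 Failure of Regularity

The last example is a Curie–Weiss model. Let $T=1$ and $\phi(\theta,x)=\theta$. Let $\gamma$ and the law of $\xi$ both be uniform on $\{-1,1\}$, and take $x_1=u$, $c_0=0$ and $\Phi=2-x^2/2-\xi x$. The population problem has a unique but degenerate minimiser when $\kappa=1$, and two minimisers when $\kappa>1$.

**Proposition 14.** *For every choice of Gibbs vector, $\mathrm{gen}\asymp n^{-2/3}$ if $\kappa=1$, and $\mathrm{gen}\asymp n^{-1/2}$ if $\kappa>1$.*

*Proof.* By (5), the learned action satisfies $\operatorname{artanh}u=\kappa(u+\bar\xi)$. Comparison with $-u$ shows that $\bar\xi u\ge0$, so $\mathrm{gen}=\mathbb E[|\bar\xi|\,|u|]$.

If $\kappa=1$, then $\operatorname{artanh}|u|-|u|=|\bar\xi|\le1$, and so $|u|\asymp|\bar\xi|^{1/3}$. If $\kappa>1$ and $\bar\xi\neq0$, then $\operatorname{artanh}|u|>\kappa|u|$, which bounds $|u|$ away from zero. Both claims follow from $\mathbb E|\bar\xi|^s\asymp n^{-s/2}$. ∎

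## A Supplementary Inequalities

Assumption 1 is in force, except in Remark A.4.

**Lemma A.1.** *For every $\varepsilon>0$,*
$$
m(W)\le C\big(1+\mathrm{KL}(m\|\gamma)\big)^{2/p},\qquad m(W^2)\le\varepsilon\,\mathrm{KL}(m\|\gamma)+C_\varepsilon .
$$
*The set $\mathcal K_R$ is convex and weakly compact, and $W^2$ is uniformly integrable over it. Consequently $m\mapsto m(f)$ is continuous on $\mathcal K_R$ for continuous $f$ with $|f|\le CW^2$. Also $u_m(x)$, $\nabla u_m(x)$ and $\nabla^2u_m(x)$ are jointly continuous on $\mathcal K_R\times\mathbb R^d$.*

*Proof.* Relative entropy is convex and has weakly compact sublevel sets [8, Lemma 1.4.3]. The entropy inequality gives, for $\lambda>0$ and $L\ge0$,
$$
\lambda\int_{|\theta|\ge L}|\theta|^p\,dm\le\mathrm{KL}(m\|\gamma)+\log\int\exp\big(\lambda|\theta|^p\mathbf 1_{|\theta|\ge L}\big)\,d\gamma .
$$
Taking $L=0$ and using Jensen's inequality and $p\ge4$ proves the two moment bounds. Letting $L\to\infty$ and then $\lambda\to\infty$ proves uniform integrability. The continuity statements follow by truncation to compact subsets of $\Theta$. ∎

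The next lemma is an elementary form of the weighted Pinsker inequalities of [5].

**Lemma A.2.** *Let $m,m'$ be positive probability densities with respect to $\gamma$. Put $\bar m=(m+m')/2$ and $J=\mathrm{KL}(m\|m')+\mathrm{KL}(m'\|m)$. Then*
$$
\int\frac{(m-m')^2}{\bar m}\,d\gamma\le J,\qquad |m-m'|_1^2\le J,\qquad \|m-m'\|^2\le\bar m(W^2)\,J .
$$

*Proof.* Integrating $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ gives the first bound. The other two follow by Cauchy–Schwarz. ∎

With $C$ as in Assumption 1, let $\mathcal V$ be the set of $C$-Lipschitz functions $v$ satisfying $|v(x)|\le C\langle x\rangle^\iota$. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. Moreover, $u_\eta\in\|\eta\|\mathcal V$ for every $\eta$.

**Lemma A.3.** *For each $z$, the quantities $\bar\ell_t(\mathbf m,z)$, $D_t(\mathbf m,z)[v]$ and $H_t(\mathbf m,z)[v]$ are continuous in $(\mathbf m,v)\in\mathcal K_R^T\times\mathcal V$. On this set, with $\vartheta=\sum_{s\ge t}\|m_s-m_s'\|$,*
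$$
|\bar\ell_t|+|D_t[v]|\le C_R\langle z\rangle^{1+\iota},\qquad |H_t[v]|\le C_RG(z),
$$
$$
|\ell_t(\mathbf m,z)-\ell_t(\mathbf m',z)|\le C_R\langle z\rangle^{1+\iota}\vartheta,\qquad
|D_t(\mathbf m,z)[v]-D_t(\mathbf m',z)[v]|\le C_RG(z)\,\vartheta .
$$

*Proof.* Continuity follows from Lemma A.1 and the chain rule. Constants below may depend on $R$.

On $\mathcal K_R$ we have $|u_m(x)|\le C\langle x\rangle^\iota$ and $|\nabla u_m|+|\nabla^2u_m|\le C$. All states $x_s$ and all actions are thus bounded by $C\langle z\rangle$. Define the closed-loop maps
$$
F_s(x)=h_s(x,u_{m_s}(x),z_{s+1}),\qquad \Lambda_s(x)=c_s(x,u_{m_s}(x)),\qquad \Lambda_T=\Phi .
$$
The first two derivatives of $F_s$ are bounded by $C$, and those of $\Lambda_s$ by $C\langle x\rangle$. The chain rule gives
$$
\nabla_uQ_t=\nabla_uc_t+\sum_{s=t+1}^T\nabla\Lambda_s(x_s)\,\nabla F_{s-1}(x_{s-1})\cdots\nabla F_{t+1}(x_{t+1})\,\nabla_uh_t . \tag{11}
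$$
This expression and its derivative in $u$ are bounded by $C\langle z\rangle$. Since $|v(X_t^{\rm ref})|\le C\langle z\rangle^\iota$, the bounds on $D_t$ and $H_t$ follow.

Replacing $\mathbf m$ by $\mathbf m'$ changes each feedback by at most $C\vartheta\langle x\rangle^\iota$, and its gradient by at most $C\vartheta$. By induction in time, the states and actions change by at most $C\vartheta\langle z\rangle^\iota$. This proves the Lipschitz bound for $\ell_t$. Taking $\mathbf m'=(\gamma,\dots,\gamma)$ gives the bound on $\bar\ell_t$.

In (11), each Jacobian changes by at most $C\vartheta\langle z\rangle^\iota$, and each cost gradient by at most $C\vartheta\langle z\rangle^{1+\iota}$. Thus $\nabla_uQ_t$ changes by at most $C\vartheta\langle z\rangle^{1+\iota}$. Multiplying by $|v(X_t^{\rm ref})|$ gives the last estimate. ∎

**Remark A.4 (ReLU).** Theorems 4, 6 and 7 also hold, with $\iota=1$, for $\phi=\theta^0(\theta^1\cdot x+\theta^2)^+$. Here $\Theta$ is the whole Euclidean space and $\gamma\propto e^{-\Gamma}d\theta$, with $\Gamma$ continuous and $\Gamma(\theta)/|\theta|^p\to\infty$.

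Indeed, stage $t$ differentiates only the later feedbacks, whose measures have the form (5). By backward induction, these measures are proportional to $e^{-S}\gamma$, where
$$
S(0)=0,\qquad |S(\theta)-S(\theta')|\le R'(1+|\theta|+|\theta'|)\,|\theta-\theta'|,
$$
and $R'$ depends on $\nu$ only through a bound on $M(\nu)$. Let $\mathcal N$ be the set of all probability measures of this form. Their Lebesgue densities are dominated by $Ce^{CW-\Gamma}$. By the Arzelà–Ascoli theorem, $\mathcal N$ is compact under locally uniform convergence of densities, which therefore agrees with weak convergence on $\mathcal N$.

For $m\in\mathcal N$, integrating first over the bias gives
$$
\nabla^2u_m(x)=\int\theta^0\otimes\theta^1\otimes\theta^1\;m(\theta^0,\theta^1,-\theta^1\cdot x)\,d\theta^0\,d\theta^1 .
$$
This is bounded and jointly continuous in $(m,x)$, by dominated convergence. The estimate $|\nabla u_m-\nabla u_{m'}|\le C\|m-m'\|$ still holds. Lemma A.3, and the proofs that use it, therefore apply with the later measures restricted to $\mathcal N$.
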